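# A Simplicial Branch-and-Bound Algorithm within a Polylogarithmic Factor of the Smallest Tree for Concave Minimization of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the minimization over a polytope of a concave function that involves a fixed number $r$ of the variables and has a known Lipschitz constant. Kuno and Nagai showed, for continuously differentiable objectives, that the simplicial algorithm converges even if its linear programs contain only the original constraints. We give an algorithm with the same feature, based on overlapping simplices and function values alone, which competes with every subdivision rule on every instance. It finds an $\epsilon$-optimal solution using $O(TL^{r+2})$ linear programs, function evaluations and other operations. Here $T$ is the size of the smallest simplicial branching tree that proves $\epsilon$-optimality by convex envelopes, and $L$ is logarithmic in $1/\epsilon$ and the scale of the problem. For $r\le3$, the number of linear programs is also within a polylogarithmic factor of that of any deterministic algorithm accessing the feasible set only through linear optimization. For $r\ge5$, we prove that no such algorithm has this last property.

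**Key words:** Global optimization, concave minimization, low-rank nonconvexity, branch-and-bound algorithm, instance optimality.

## 1 Introduction

In this paper, we ask how close a branch-and-bound algorithm for concave minimization can come to the best branching tree for the instance at hand. We treat problems in which only a small number $r$ of the variables enter the objective function. Production-transportation and linear multiplicative problems can be put into this form [17].

The usual tool for an inseparable objective is the simplicial algorithm of Horst [12]. Kuno and Nagai [17] revised it so that the current simplex affects only the objective of each linear program. Any structure in the constraints, such as a network, is therefore preserved. Their main result [17, Theorem 4.3 and Corollary 4.4] assumes a continuously differentiable objective. It states that, with zero tolerance and best-bound selection, every accumulation point of the generated solutions is optimal, and that the algorithm is finite for a positive tolerance. It does not estimate the number of iterations.

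Much other work concerns the choice of a subdivision rule. Locatelli and Raber [18] proved convergence under $\omega$-subdivision, and further convergent rules were given in [14, 15, 16]. Approximation schemes for low-rank problems [9, 21] have worst-case bounds polynomial in the inverse tolerance. Comparisons with the best possible performance on the *same instance* are known for Lipschitz optimization [4, 11] and for the approximation of planar convex curves [6]. To our knowledge, none is known for the simplicial algorithm.

We strengthen the theorem of [17] to such a comparison. Let $r$ be fixed and let the objective be concave with a known Lipschitz constant. Let $L$ be the logarithmic quantity defined in (4.3), and let $T(\epsilon)$ be the least number of simplices that certify the optimal value within $\epsilon$. Up to a factor depending on $r$, this number is a lower bound on the tree size of the usual simplicial algorithm under every subdivision rule. We prove the following.

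- Our algorithm solves $O(T(\epsilon)L^{r+2})$ linear programs, all with the original constraints. The same bound holds for the rest of its work (Theorem 4.4). The algorithm of [17] can need $\Omega(\epsilon^{-1/2})$ iterations when $r=2$ and $T(\epsilon)\le2$ (Example 5.1).
- With zero tolerance, the convergence statement of [17] holds for our algorithm without differentiability (Corollary 4.5).
- Among deterministic algorithms that access the feasible set only by linear optimization, ours solves the fewest linear programs on every instance, up to a factor $O(L^{r+2})$, if $r\le3$ (Theorem 5.2). No polylogarithmic factor of this kind is attainable if $r\ge5$ (Theorem 5.3).

Our simplices overlap, and each needs $O(L)$ linear programs rather than one. The constants grow rapidly with $r$, and we make no claim about practical speed.

The geometric tools are borrowed. Our simplices approximate projections of Macbeath regions [19], whose stability under small displacements goes back to Ewald, Larman and Rogers [8]. Hierarchies of these regions are used in convex approximation [1, 2]. The closest precedent for our counting argument is due to Vernicos and Walsh [22]. They bound the volume of a ball in the Hilbert geometry of a polytope by the number of its flags times a polynomial in the radius.

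Section 2 states the problem and defines $T(\epsilon)$. Section 3 constructs the simplices and the branching operation. Section 4 adds the bounding operation and proves the main theorem. Section 5 compares the algorithm with others.

## 2 Problem settings and the smallest tree

As in [17], the problem is

$$
\left|\begin{array}{ll}\text{minimize}& f(\mathbf x)\\ \text{subject to}& \mathbf{Ax}+\mathbf{By}=\mathbf b,\quad(\mathbf x,\mathbf y)\ge\mathbf 0,\end{array}\right.\tag{2.1}
$$

where $\mathbf x\in\mathbb R^r$ and the feasible set is nonempty and bounded. Let $X$ be its projection onto $\mathbb R^r$, and let $z^\circ$ be the optimal value. A point $\mathbf x\in X$ is *$\epsilon$-optimal* if $f(\mathbf x)\le z^\circ+\epsilon$. We are given $v>0$ such that

$$X\subset\Delta^1=\{\mathbf x\ge\mathbf 0\mid x_1+\dots+x_r\le v\}.$$

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$. An *operation* is an exact arithmetic operation, comparison, square root or rounding to an integer.

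We assume that $f$ is concave on $\Delta^1$ and has a known Lipschitz constant $\Lambda_0>0$ there. Such a constant is available if, as in [17], $f$ is concave on a neighborhood of $\Delta^1$. Take a simplex in that neighborhood containing $\Delta^1+\delta\mathbb B$, with centroid $\mathbf c$ and least vertex value $m$. By concavity, $m\le f\le m+(r+1)(f(\mathbf c)-m)$ on it. Hence any positive $\Lambda_0\ge(r+1)(f(\mathbf c)-m)/\delta$ will do.

Our simplices may stick out of $\Delta^1$, so we use the familiar radial extension of $f$.

**Lemma 2.1** *The function $f$ extends from $\Delta^1$ to a concave function on $\mathbb R^r$ with Lipschitz constant $\Lambda=(16r+1)\Lambda_0$. Each value of the extension costs one evaluation of $f$ on $\Delta^1$ and $O(1)$ operations.*

*Proof:* Translate so that $(v/2r)\mathbb B\subset\Delta^1\subset2v\mathbb B$, and subtract a constant so that $f(\mathbf 0)=0$. The function $t(\mathbf x)=\min\{t\ge1\mid\mathbf x/t\in\Delta^1\}$ is convex with Lipschitz constant $2r/v$. On the convex set $\{(\mathbf x,t)\mid t\ge t(\mathbf x)\}$, let

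$$F(\mathbf x,t)=tf(\mathbf x/t)-4\Lambda_0v(t-1).$$

This function is jointly concave and is $\Lambda_0$-Lipschitz in $\mathbf x$. For $t'>t\ge t(\mathbf x)$,

$$|t'f(\mathbf x/t')-tf(\mathbf x/t)|\le(t'-t)\bigl(|f(\mathbf x/t')|+\Lambda_0\|\mathbf x/t'\|\bigr)\le4\Lambda_0v(t'-t).$$

Thus $F$ is nonincreasing and $8\Lambda_0v$-Lipschitz in $t$. It follows that $F(\mathbf x,t(\mathbf x))$ is the required extension. ■

From now on, $f$ denotes this extension. The only linear programs we solve are

$$
\mathrm{LP}(\boldsymbol\theta)\ \left|\begin{array}{ll}\text{minimize}& \boldsymbol\theta^{\mathsf T}\mathbf x\\ \text{subject to}& \mathbf{Ax}+\mathbf{By}=\mathbf b,\quad(\mathbf x,\mathbf y)\ge\mathbf 0.\end{array}\right.
$$

Let $\mathbf x(\boldsymbol\theta)$ be the $\mathbf x$-part of an optimal solution. For a simplex $\Delta$ with vertices $\mathbf v_j$, the affine function $\boldsymbol\theta^{\mathsf T}\mathbf x+\min_j\{f(\mathbf v_j)-\boldsymbol\theta^{\mathsf T}\mathbf v_j\}$ underestimates $f$ on $\Delta$. Therefore

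$$\psi(\boldsymbol\theta)=\boldsymbol\theta^{\mathsf T}\mathbf x(\boldsymbol\theta)+\min_j\{f(\mathbf v_j)-\boldsymbol\theta^{\mathsf T}\mathbf v_j\}\tag{2.2}$$

is a lower bound for $f$ on $X\cap\Delta$.

The algorithm REVISED_SBB of [17] takes for $\boldsymbol\theta$ either the slope of the convex envelope of $f$ on $\Delta$ or the gradient of $f$ at the centroid. Using a dual optimal solution $\boldsymbol\lambda$ of $\mathrm{LP}(\boldsymbol\theta)$, it then tightens (2.2) to

$$\min\{f(\mathbf x)-\boldsymbol\lambda^{\mathsf T}(\mathbf{Ax}-\mathbf b)\mid\mathbf x\in\Delta,\ \boldsymbol\theta^{\mathsf T}\mathbf x\ge\boldsymbol\theta^{\mathsf T}\mathbf x(\boldsymbol\theta)\}.\tag{2.3}$$

It splits the longest edge of $\Delta$ if this bound is more than $\epsilon$ below the incumbent value.

We now define our benchmark. For $\epsilon\ge0$, let $T(\epsilon)$ be the least number of sets $\operatorname{conv}\{\mathbf s_0,\dots,\mathbf s_r\}\subset\Delta^1$ that together cover $X$ and on which $f\ge z^\circ-\epsilon$. These simplices may overlap or be degenerate. The function $T$ is nonincreasing, and $T(0)$ is finite because $X$ can be triangulated.

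**Proposition 2.2** *Suppose that $X$ is covered by $t$ polytopes in $\Delta^1$, each defined by at most $m$ linear inequalities, on which $f\ge z^\circ-\epsilon$. Then $T(\epsilon)=O(t\,m^{\lfloor r/2\rfloor})$.*

*Proof:* Take one of the polytopes, assumed nonempty, and relax its inequalities by small generic amounts. The result is a simple $r$-polytope, which has $O(m^{\lfloor r/2\rfloor})$ vertices by the upper bound theorem [20]. Its barycentric subdivision has $r!$ simplices per vertex. Let the relaxation tend to zero along a sequence for which the number of simplices is constant and their vertices converge. The limiting simplices lie in the original polytope and cover it. ■

Consider any completed run of a simplicial or rectangular algorithm with tolerance $\epsilon$ and $t$ leaves. If a leaf $\Delta$ is discarded by means of an affine underestimator $g$, then

$$X\cap\Delta\subset\{\mathbf x\in\Delta\cap\Delta^1\mid g(\mathbf x)\ge z^\circ-\epsilon\}.$$

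If it is discarded by (2.3), then dual feasibility $\mathbf B^{\mathsf T}\boldsymbol\lambda\le\mathbf 0$ gives

$$X\cap\Delta\subset\{\mathbf x\in\Delta\cap\Delta^1\mid\boldsymbol\theta^{\mathsf T}\mathbf x\ge\boldsymbol\theta^{\mathsf T}\mathbf x(\boldsymbol\theta),\ \boldsymbol\lambda^{\mathsf T}(\mathbf{Ax}-\mathbf b)\ge0\}.$$

In either case, the polytope on the right has $O(1)$ inequalities, and $f\ge z^\circ-\epsilon$ on it. Leaves disjoint from $X$ can be ignored. Hence

$$t=\Omega(T(\epsilon)),\tag{2.4}$$

even if the subdivision is chosen with full knowledge of the instance.

## 3 Simplices fitted to the objective function

The simplices attaining $T(\epsilon)$ may have any shape and orientation. Instead of searching for them, we use regions on which $f$ is nearly affine. We will show that the nearly optimal points of any certifying simplex require only a few such regions.

### 3.1 Local norms

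Let

$$\rho=12rv,\qquad\eta_k=2^{-k}\Lambda\rho\quad(k=0,1,\dots).$$

For $\mathbf p\in\mathbb R^r$, define

$$D_{\mathbf p}(\mathbf u)=f(\mathbf p)-\tfrac12\bigl(f(\mathbf p+\mathbf u)+f(\mathbf p-\mathbf u)\bigr),\qquad M_k(\mathbf p)=\{\mathbf u\in\rho\mathbb B\mid D_{\mathbf p}(\mathbf u)\le\eta_k\}.$$

The function $D_{\mathbf p}$ is convex and even, and $0\le D_{\mathbf p}(\mathbf u)\le\Lambda\|\mathbf u\|$. Thus $M_k(\mathbf p)$ is the unit ball of a norm, which we denote by $|\cdot|_{\mathbf p,k}$. Up to translation and truncation, it is the projection of the Macbeath region of the hypograph of $f$ at $(\mathbf p,f(\mathbf p)-\eta_k)$.

**Lemma 3.1** *The following hold.*

*(a) $2^{-k}\rho\mathbb B\subset M_k(\mathbf p)$ and $\frac12M_k(\mathbf p)\subset M_{k+1}(\mathbf p)\subset M_k(\mathbf p)$.*

*(b) If $|\mathbf q-\mathbf p|_{\mathbf p,k}\le1/6$, then $\frac12M_k(\mathbf p)\subset M_k(\mathbf q)\subset2M_k(\mathbf p)$.*

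*(c) Every convex combination of points $\mathbf v^i\in\mathbf p+M_k(\mathbf p)$ satisfies $f(\sum_i\mu_i\mathbf v^i)\le\sum_i\mu_if(\mathbf v^i)+2\eta_k$.*

*Proof:* Part (a) follows from the stated properties of $D_{\mathbf p}$. For the other parts, take a supergradient $\mathbf d$ of $f$ at $\mathbf p$ and put

$$E(\mathbf u)=f(\mathbf p)+\mathbf d^{\mathsf T}\mathbf u-f(\mathbf p+\mathbf u).$$

Then $E$ is convex and nonnegative, and $E(\mathbf u)+E(-\mathbf u)=2D_{\mathbf p}(\mathbf u)$. Hence $0\le E\le2\eta_k$ on $M_k(\mathbf p)$, which proves (c).

For (b), first assume only that $\mathbf a=\mathbf q-\mathbf p\in\frac13M_k(\mathbf p)$. For $\mathbf u\in M_k(\mathbf p)$, we have

$$D_{\mathbf q}(\tfrac23\mathbf u)\le\tfrac12\bigl(E(\mathbf a+\tfrac23\mathbf u)+E(\mathbf a-\tfrac23\mathbf u)\bigr)\le\tfrac13E(3\mathbf a)+\tfrac23D_{\mathbf p}(\mathbf u)\le\tfrac43\eta_k.$$

By convexity, $D_{\mathbf q}(\mathbf u/2)\le\eta_k$. This is the first inclusion. Under the hypothesis of (b), it gives $\mathbf p-\mathbf q\in\frac13M_k(\mathbf q)$. Exchanging $\mathbf p$ and $\mathbf q$ yields the second. ■

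The next lemma connects these norms with $T$.

**Lemma 3.2** *Suppose that $f\ge z^\circ-3\eta_k$ on $S=\operatorname{conv}\{\mathbf s_0,\dots,\mathbf s_r\}\subset\Delta^1$. Then $\{\mathbf x\in S\mid f(\mathbf x)\le z^\circ+3\eta_k\}$ can be divided into at most $(r+1)(36rk+1)^r$ classes so that $|\mathbf x'-\mathbf x|_{\mathbf x,k}\le1/6$ for any $\mathbf x,\mathbf x'$ in the same class.*

*Proof:* Divide $[0,1]$ into $36rk+1$ intervals by taking $[0,2^{-k}]$ and cutting each $(2^{-i},2^{1-i}]$, $i=1,\dots,k$, into $36r$ equal parts. For each point, fix a representation $\mathbf x=\sum_j\zeta_j\mathbf s_j$ as a convex combination. Classify it by the index of a largest coefficient and by the intervals containing the other $r$ coefficients.

Let $\mathbf x,\mathbf x'$ be in one class, with largest coefficients at index $0$, say. Then

$$\mathbf x'-\mathbf x=\sum_{j=1}^r(\zeta_j'-\zeta_j)(\mathbf s_j-\mathbf s_0).$$

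It suffices to show that each term has norm at most $1/(6r)$.

If $\zeta_j\le2^{-k}$, the term has Euclidean length at most $2^{-k}\cdot2v=2^{-k}\rho/(6r)$, and Lemma 3.1(a) applies.

Otherwise, $|\zeta_j'-\zeta_j|\le\zeta_j/(36r)$. Put $\mathbf u=\zeta_j(\mathbf s_j-\mathbf s_0)$. Since $\zeta_j\le\zeta_0$, both points $\mathbf x\pm\mathbf u$ belong to $S$, so $D_{\mathbf x}(\mathbf u)\le6\eta_k$. Also $\|\mathbf u\|\le\rho$. Hence $|\mathbf u|_{\mathbf x,k}\le6$, and the term has norm at most $6/(36r)$. ■

### 3.2 Branching operation

A *node* is a pair $\nu=(k,\mathbf p)$, and $k$ is its *level*. When created, it receives a *frame*, that is, a matrix $\mathbf U$ with

$$\mathbf U\mathbb B\subset M_k(\mathbf p)\subset2r\,\mathbf U\mathbb B.\tag{3.1}$$

Fix a regular simplex $\Sigma$ with $\mathbb B\subset\Sigma\subset r\mathbb B$. The simplex of the node is $\Delta(\nu)=\mathbf p+\mathbf U\Sigma/(12r)$. Whatever frame is used,

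$$\mathbf p+\frac1{24r^2}M_k(\mathbf p)\subset\Delta(\nu)\subset\mathbf p+\frac1{12}\mathbf U\mathbb B\subset\mathbf p+\frac1{12}M_k(\mathbf p).\tag{3.2}$$

The root is $(0,\mathbf 0)$ with frame $\rho\mathbf I$. Its simplex $v\Sigma$ contains $\Delta^1$.

Overlapping nodes could produce many nearly identical children. To prevent this, we place the children on rectangular lattices that different parents share. Let $\mathbf e_j$ be the $j$th unit vector. Let $d_j$ be the distance from $\mathbf e_j$ to $\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{j-1}\}$ in the norm $\|\mathbf U^{-1}\cdot\|$. With $\beta=1/(48r^3)$, choose the unique $\delta_j\in\{2^i\rho\mid i\in\mathbb Z\}$ such that

$$\beta/2<\delta_jd_j\le\beta,\tag{3.3}$$

and put $\Gamma(\mathbf U)=\delta_1\mathbb Z\times\dots\times\delta_r\mathbb Z$. The *children* of $\nu$ are the nodes

$$(k+1,\mathbf q),\qquad\mathbf q\in\Gamma(\mathbf U),\quad\|\mathbf U^{-1}(\mathbf q-\mathbf p)\|\le1/6.\tag{3.4}$$

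In particular, every descendant $(k,\mathbf p)$ of the root satisfies $\|\mathbf p\|\le k\rho/6$.

**Lemma 3.3** *The following hold.*

*(a) Distinct points of $\Gamma(\mathbf U)$ are more than $\beta/2$ apart in the norm $\|\mathbf U^{-1}\cdot\|$.*

*(b) A node of level $k$ has $O(1)$ children. They can be listed and given frames with $O(k+1)$ operations and $O(1)$ evaluations of $f$.*

*(c) The simplices of the children cover $\Delta(\nu)$, whatever frames the children have.*

*Proof:* Up to an orthogonal factor, $\mathbf U^{-1}\operatorname{diag}(\delta_j)$ is upper triangular with diagonal entries $\delta_jd_j$. Looking at the last coordinate in which two lattice points differ gives (a).

Rounding coordinates from last to first, as in Babai [3], gives for any $\mathbf x$ a lattice point $\mathbf q$ with

$$\|\mathbf U^{-1}(\mathbf x-\mathbf q)\|\le\beta\sqrt r/2\le1/(96r^2).\tag{3.5}$$

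Lemma 3.1(a) and (3.1) give $1/\rho\le d_j\le2^{k+1}r/\rho$, so the $\delta_j$ are found in $O(k+1)$ operations. The triangular form leaves $O(1)$ choices for each successive coordinate in (3.4). This lists the children.

For a child $(k+1,\mathbf q)$, write $M'=M_{k+1}(\mathbf q)$. Lemma 3.1 and (3.1) yield

$$\tfrac14\mathbf U\mathbb B\subset M'\subset4r\,\mathbf U\mathbb B.\tag{3.6}$$

Let $G$ be the set of points of the grid $\mathbf U\mathbb Z^r/(8r)$ that lie in $M'$. By (3.6), it is found with $O(1)$ evaluations. A grid cell has diameter at most $1/8$ in the norm $\|\mathbf U^{-1}\cdot\|$. Hence every cell meeting $\frac12M'$ has all its vertices in $M'$, and so $M'\subset2\operatorname{conv}G$.

As in the construction of an Auerbach basis, choose a matrix $\mathbf U_0$ with columns in $G$ maximizing $|\det\mathbf U_0|$. Cramer's rule gives $G\subset\mathbf U_0[-1,1]^r$. Since $M'$ is convex and symmetric and contains the columns,

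$$r^{-1/2}\,\mathbf U_0\mathbb B\subset M'\subset2\sqrt r\,\mathbf U_0\mathbb B.$$

Thus $\mathbf U_0/\sqrt r$ is a frame, which proves (b).

Finally, let $\mathbf x\in\Delta(\nu)$ and take $\mathbf q$ as in (3.5). By (3.2), $(k+1,\mathbf q)$ is a child. By (3.6), $\mathbf x-\mathbf q\in M'/(24r^2)$. The first inclusion of (3.2), applied to the child, proves (c). ■

## 4 Fitted simplicial algorithm

We keep the lower bound (2.2) of [17], but search for a good slope $\boldsymbol\theta$. This search will also show that every node with a small bound lies close to a nearly optimal feasible point.

### 4.1 Bounding operation

Let $\nu=(k,\mathbf p)$ be the root or a descendant of it, and let $R=37\Lambda$. We maximize $\psi$ for $\Delta(\nu)$ approximately over $R\mathbb B$ by the central-cut ellipsoid method. Each step replaces the current ellipsoid by one containing a specified half of it, and multiplies the volume by less than $e^{-1/(2r)}$ [10, Section 3.1]. For $r=1$, this is interval bisection.

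Start from $R\mathbb B$ and perform $6r^2(k+1)$ steps as follows.

- If the center is outside $R\mathbb B$, cut by a halfspace through the center that contains $R\mathbb B$.
- Otherwise, call the center $\boldsymbol\theta^i$. Compute $\mathbf x^i=\mathbf x(\boldsymbol\theta^i)$ and a vertex $\mathbf v^i$ attaining the minimum in (2.2). Stop if $\mathbf x^i=\mathbf v^i$. If not, retain the half where $(\mathbf x^i-\mathbf v^i)^{\mathsf T}(\boldsymbol\theta-\boldsymbol\theta^i)\ge0$.

Set $w(\nu)=\max_i\psi(\boldsymbol\theta^i)$, and let $\tilde{\mathbf x}(\nu)$ be a point with the least value of $f$ among the $\mathbf x^i$. By (2.2), $w(\nu)$ is a lower bound for $f$ on $X\cap\Delta(\nu)$.

**Proposition 4.1** *There are $\bar{\mathbf x}\in X$ and $\bar{\mathbf v}\in\Delta(\nu)$ such that*

$$f(\tilde{\mathbf x}(\nu))\le f(\bar{\mathbf x}),\qquad f(\bar{\mathbf x})+36\Lambda\|\bar{\mathbf x}-\bar{\mathbf v}\|\le w(\nu)+3\eta_k.\tag{4.1}$$

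*Proof:* Put

$$\hat\psi(\boldsymbol\theta)=\min_i\{f(\mathbf v^i)+\boldsymbol\theta^{\mathsf T}(\mathbf x^i-\mathbf v^i)\},$$

and let $\hat{\boldsymbol\theta}$ maximize $\hat\psi$ on $R\mathbb B$. We claim that $\hat\psi(\hat{\boldsymbol\theta})\le w(\nu)+\eta_k$. This is clear if some $\mathbf x^i=\mathbf v^i$.

Otherwise, let $\sigma=e^{-3(k+1)}$. The ball $(1-\sigma)\hat{\boldsymbol\theta}+\sigma R\mathbb B$ lies in $R\mathbb B$ and has larger volume than the final ellipsoid. Hence one of its points, $\boldsymbol\theta'$, was cut off at some $\boldsymbol\theta^i$. It satisfies $\hat\psi(\boldsymbol\theta')<\psi(\boldsymbol\theta^i)\le w(\nu)$. Moreover,

$$\|\mathbf x^i-\mathbf v^i\|\le v+\|\mathbf p\|+\rho/12\le(k+1)\rho/6$$

for all $i$. Therefore

$$\hat\psi(\hat{\boldsymbol\theta})-\hat\psi(\boldsymbol\theta')\le\tfrac{37}3(k+1)e^{-3(k+1)}\Lambda\rho\le\eta_k,$$

which proves the claim.

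By the minimax theorem, there are convex weights $\mu_i$ for which $\bar{\mathbf x}=\sum_i\mu_i\mathbf x^i$ and $\bar{\mathbf v}=\sum_i\mu_i\mathbf v^i$ satisfy

$$\sum_i\mu_if(\mathbf v^i)+R\|\bar{\mathbf x}-\bar{\mathbf v}\|=\hat\psi(\hat{\boldsymbol\theta})\le w(\nu)+\eta_k.$$

By Lemma 3.1(c), the sum is at least $f(\bar{\mathbf v})-2\eta_k\ge f(\bar{\mathbf x})-\Lambda\|\bar{\mathbf x}-\bar{\mathbf v}\|-2\eta_k$. This gives the second inequality of (4.1). The first follows from concavity. ■

### 4.2 Algorithm description and convergence properties

The algorithm keeps a priority queue $\mathcal L$ of unbranched nodes and a dictionary $\mathcal D$ of all nodes created. For a given $\epsilon\ge0$, it runs as follows.

```
algorithm FITTED_SBB
begin
  create the root ν; compute w(ν) and x̃(ν);
  𝓛 := {ν};  𝓓 := {ν};  x* := x̃(ν);
  while true do begin
    select ν ∈ 𝓛 with the least w(ν);                 /* selection */
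    if f(x*) − w(ν) ≤ ε then return x*;
    𝓛 := 𝓛 \ {ν};
    for each child ν' of ν with ν' ∉ 𝓓 do begin       /* branching */
      compute a frame of ν' as in Lemma 3.3;
      compute w(ν') and x̃(ν') as in Section 4.1;      /* bounding */
      if f(x̃(ν')) < f(x*) then x* := x̃(ν');
      add ν' to 𝓛 and to 𝓓
    end
  end
end;
```

**Lemma 4.2** *Every selected node $\nu=(k,\mathbf p)$ satisfies $w(\nu)\le z^\circ$. Moreover, it has a witness, by which we mean a point $\bar{\mathbf x}\in X$ with*

$$f(\bar{\mathbf x})\le z^\circ+3\eta_k,\qquad|\bar{\mathbf x}-\mathbf p|_{\mathbf p,k}\le1/6.\tag{4.2}$$

*Proof:* Fix an optimal solution. Among the nodes created so far whose simplices contain it, take one of highest level. By Lemma 3.3(c), this node has not been branched. It is therefore in $\mathcal L$, and $w(\nu)\le z^\circ$ follows from the selection rule.

Now apply (4.1). It gives the first inequality of (4.2). Since $f(\bar{\mathbf x})\ge z^\circ$, it also gives

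$$\|\bar{\mathbf x}-\bar{\mathbf v}\|\le\eta_k/(12\Lambda)=2^{-k}\rho/12.$$

Thus $|\bar{\mathbf x}-\bar{\mathbf v}|_{\mathbf p,k}\le1/12$ by Lemma 3.1(a), while $|\bar{\mathbf v}-\mathbf p|_{\mathbf p,k}\le1/12$ by (3.2). ■

**Lemma 4.3** *At most $c_r(k+1)^r\,T(3\eta_k)$ nodes of level $k+1$ are ever created, where*

$$c_r=(r+1)\bigl[36r(7+\log_2r)(1+2304r^4)\bigr]^r.$$

*Proof:* Apply Lemma 3.2 to each simplex of a cover attaining $T(3\eta_k)$. This divides the witnesses of the branched nodes of level $k$ into at most $(r+1)(36rk+1)^rT(3\eta_k)$ classes. Fix one class and a point $\mathbf x$ in it, and write $|\cdot|$ for $|\cdot|_{\mathbf x,k}$. We count the children of all parents whose witnesses are in this class.

Let $(k,\mathbf p)$ be such a parent, with frame $\mathbf U$ and witness $\bar{\mathbf x}$. Lemma 3.1(b) applies to the pairs $(\mathbf p,\bar{\mathbf x})$ and $(\mathbf x,\bar{\mathbf x})$. Hence $|\cdot|_{\mathbf p,k}$ and $|\cdot|$ agree within a factor of $4$, and (3.1) gives

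$$\tfrac14|\mathbf u|\le\|\mathbf U^{-1}\mathbf u\|\le8r|\mathbf u|.$$

Over all these parents, each $d_j$ therefore varies by a factor of at most $32r$. By (3.3), each $\delta_j$ varies by a factor of at most $64r$. So at most $(7+\log_2r)^r$ different lattices $\Gamma(\mathbf U)$ occur.

By Lemma 3.3(a), distinct points of any one of these lattices are more than $\beta/(16r)=1/(768r^4)$ apart in $|\cdot|$. Every child $(k+1,\mathbf q)$ satisfies

$$|\mathbf q-\mathbf x|\le|\mathbf q-\mathbf p|+|\mathbf p-\bar{\mathbf x}|+|\bar{\mathbf x}-\mathbf x|\le\tfrac46+\tfrac46+\tfrac16=\tfrac32.$$

By comparing volumes, each lattice contributes at most $(1+2304r^4)^r$ children. No node is created twice, so multiplying the three counts proves the lemma. ■

For $\epsilon>0$, let

$$L=\max\{1,\lceil\log_2(36r\Lambda v/\epsilon)\rceil\}.\tag{4.3}$$

**Theorem 4.4** *Let $r$ be fixed, let $f$ be concave on $\Delta^1$ with a known Lipschitz constant, and let $\epsilon>0$. Algorithm FITTED_SBB returns an $\epsilon$-optimal solution of (2.1) after creating at most*

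$$1+c_r\,T(\epsilon)L^{r+1}$$

*nodes. It uses $O(T(\epsilon)L^{r+2})$ linear programs $\mathrm{LP}(\boldsymbol\theta)$, evaluations of $f$ and other operations.*

*In particular, suppose that some simplicial or rectangular branching tree with $t$ leaves proves $\epsilon$-optimality by affine underestimators or by the bound (2.3). Then all three counts are $O(tL^{r+2})$.*

*Proof:* By (4.1), a selected node of level $k$ satisfies $f(\mathbf x^*)-w(\nu)\le3\eta_k$. It is thus branched only if $3\eta_k>\epsilon$. This implies $k\le L-1$ and $T(3\eta_k)\le T(\epsilon)$. Summing Lemma 4.3 over these levels proves termination and the bound on the nodes. At termination, Lemma 4.2 gives

$$f(\mathbf x^*)\le w(\nu)+\epsilon\le z^\circ+\epsilon.$$

Each node costs $O(L)$ linear programs, evaluations and operations, by Lemma 3.3 and Section 4.1. Since each node has $O(1)$ children, there are $2^{O(L)}$ nodes. With balanced search trees, each access to $\mathcal L$ or $\mathcal D$ therefore costs $O(L)$ operations as well. The last assertion follows from (2.4). ■

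**Corollary 4.5** *Under the same assumptions on $f$, let $\epsilon=0$. If FITTED_SBB stops, $\mathbf x^*$ is optimal. Otherwise, every accumulation point of the sequence $\tilde{\mathbf x}(\nu)$, taken over the selected nodes, is optimal. If the linear programs return basic solutions, all but finitely many terms of this sequence are themselves optimal.*

*Proof:* The first assertion follows from Lemma 4.2. Each level has finitely many nodes, so in an infinite run the levels of the selected nodes tend to infinity. By (4.1) and Lemma 4.2,

$$z^\circ\le f(\tilde{\mathbf x}(\nu))\le z^\circ+3\eta_k\to z^\circ.$$

The remaining assertions follow because $f$ is continuous, $X$ is closed, and there are finitely many basic solutions. ■

The tolerance enters only the stopping test. A single run with $\epsilon=0$ therefore reaches every positive tolerance within the bound of Theorem 4.4. Since $T(\epsilon)\le T(0)<\infty$, the work is polylogarithmic in $1/\epsilon$ on every fixed instance, even if $f$ is nonsmooth or an entire face is optimal.

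## 5 Comparison with other algorithms

### 5.1 The algorithm of [17]

The following example shows that REVISED_SBB does not satisfy the bound of Theorem 4.4.

**Example 5.1** Let $r=2$, $f(\mathbf x)=-x_1^2$ and $X=[0,\frac17]\times[\frac17,\frac67]$, written in the form (2.1) with slack variables. Then $v=1$ and $T(\epsilon)\le2$. The optimal set is the edge $X^\circ$ on which $x_1=1/7$. FITTED_SBB solves $O(\log^4(1/\epsilon))$ linear programs as $\epsilon\to0$.

Run REVISED_SBB with bisection at midpoints. Every triangle it generates is right isosceles and projects onto a dyadic interval $[a,a+h]$ of the $x_1$-axis. Its diameter is at most $2h$, and its vertices have $x_1\in\{a,a+h/2,a+h\}$. If it meets $X^\circ$, then $1/7=a+\tau h$ with $\tau\in\{\frac17,\frac27,\frac47\}$.

Consider such a triangle. Both choices of $\boldsymbol\theta$ have $\theta_1<0$, so $\mathbf x(\boldsymbol\theta)\in X^\circ$ has positive components. Complementary slackness gives $\mathbf A^{\mathsf T}\boldsymbol\lambda=\boldsymbol\theta$. The objective of (2.3) is therefore $f(\mathbf x)-\boldsymbol\theta^{\mathsf T}(\mathbf x-\mathbf x(\boldsymbol\theta))$.

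Suppose that $\boldsymbol\theta$ is the slope of the convex envelope $g$. Some vertex is feasible in (2.3), and the objective there equals $\min_Xg$. On the triangle, $g$ is at most the piecewise linear interpolant of $-x_1^2$ at $a$, $a+h/2$ and $a+h$. Evaluating this interpolant at $x_1=1/7$ gives $\min_Xg\le z^\circ-3h^2/98$.

Suppose instead that $\boldsymbol\theta=(-2u,0)$ is the gradient at the centroid, so that $u\ge a+h/3$. A vertex with $x_1=a$ is feasible in (2.3), and the objective there is

$$z^\circ+\tau h(\tau h+2a-2u)\le z^\circ-\tau(\tfrac23-\tau)h^2\le z^\circ-3h^2/98.$$

In both cases the triangle is split whenever $3h^2/98>\epsilon$. The leaves meeting $X^\circ$ thus have diameter $O(\sqrt\epsilon)$, and REVISED_SBB performs $\Omega(\epsilon^{-1/2})$ iterations. ■

### 5.2 Arbitrary algorithms based on linear optimization

An *oracle algorithm* is a deterministic algorithm that knows $v$, $\epsilon>0$ and all of $f$. It learns about $X$ only by submitting vectors $\boldsymbol\theta$ and receiving minimizers of $\boldsymbol\theta^{\mathsf T}\mathbf x$ on $X$. It must return an $\epsilon$-optimal solution for every nonempty polytope $X\subset\Delta^1$, whichever minimizers it receives. FITTED_SBB is such an algorithm.

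**Lemma 5.1** *If an oracle algorithm stops after queries $\boldsymbol\theta^i$ with answers $\mathbf x^i$, $i=1,\dots,Q$, then $f\ge z^\circ-\epsilon$ on*

$$\widehat X=\{\mathbf x\in\Delta^1\mid(\boldsymbol\theta^i)^{\mathsf T}(\mathbf x-\mathbf x^i)\ge0,\ i=1,\dots,Q\}.$$

*Proof:* The same answers are valid for the feasible set $\widehat X\supset X$. Hence the output, whose value is at least $z^\circ$, is also $\epsilon$-optimal over $\widehat X$. ■

**Theorem 5.2** *Under the assumptions of Theorem 4.4, suppose that some oracle algorithm solves a given instance with $Q$ queries. Then FITTED_SBB solves it with $O((Q+1)^{\lfloor r/2\rfloor}L^{r+2})$ linear programs. For $r\le3$, this is $O((Q+1)L^{r+2})$.*

*Proof:* Apply Proposition 2.2 to the single polytope $\widehat X$, which is defined by $Q+r+1$ inequalities, and use Theorem 4.4. ■

For $r\ge5$, no oracle algorithm has a bound that is linear in $Q$ up to powers of $L$. The proof uses the point-line grid of Elekes [7], the standard lifting of lines to halfspaces in $\mathbb R^5$ (see [5]), and the hiding-set argument of Kaibel and Weltge [13].

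**Theorem 5.3** *Fix $r\ge5$ and $\epsilon=1/4$. For every sufficiently large integer $s$, there are $v$ and a piecewise linear concave $f$, with $L=O(\log s)$, having the following property. For every oracle algorithm, there are a polytope $X\subset\Delta^1$ and a choice of answers on which it makes at least $s^3/(40\ln s)$ queries, whereas another oracle algorithm solves the same instance with $O(s^2\log s)$ queries.*

*Proof:* Let $v=20s^4$. For $\mathbf x\in\mathbb R^r$, put $\xi_j=x_j-2s^4$ and

$$\phi_{\mathbf x}(a,b)=b^2+\xi_1ab+\xi_2a^2+\xi_3b+\xi_4a+\xi_5.$$

Consider the grid $\Pi=\{(a,b)\in\mathbb Z^2\mid|a|\le4s,\ |b|\le5s^2\}$ and the $s^3$ lines

$$b=\ell(a)=ma+c,\qquad m\in\{1,\dots,s\},\quad c\in\{1,\dots,s^2\}.$$

Each grid point lies on at most $s$ of them. For each line, there is $\mathbf x_\ell\in\Delta^1$ with $\phi_{\mathbf x_\ell}(a,b)=(b-\ell(a))^2-1/2$. Define

$$f(\mathbf x)=\min\Bigl\{0,\ \min_\ell\tfrac12\bigl[\phi_{\mathbf x}(-2s,\ell(-2s))+\phi_{\mathbf x}(2s,\ell(2s))\bigr]\Bigr\}.$$

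This function is concave with Lipschitz constant $O(s^3)$, so $L=O(\log s)$. Also $f(\mathbf x_\ell)\le-1/2$.

*The feasible set.* Form $H\subset\Pi$ by including each point other than $(2s,0)$ independently with probability $\omega=4\ln s/s\le1/2$. For $\pi\in\Pi$, let

$$P_\pi=\{\mathbf x\in\Delta^1\mid\phi_{\mathbf x}\ge0\text{ on }\Pi\setminus\{\pi\}\},\qquad X=\operatorname{conv}\bigcup_{\pi\notin H}P_\pi.$$

These polytopes are nonempty, since $\phi_{\mathbf x}=b^2$ for some $\mathbf x\in\Delta^1$. The inequalities $\phi_{\mathbf x}(\pi)\ge0$, $\pi\in H$, are valid for $X$.

*A short certificate.* With probability at least $1-3s^3e^{-\omega s}=1-3/s$, every line contains points of $H$ with abscissas $a_1\in[-4s,-3s]$, $a_2\in[0,s]$ and $a_3\in[3s,4s]$. For any polynomial $\chi$ of degree at most two, Lagrange interpolation gives

$$\frac{\chi(-2s)+\chi(2s)}2=\sum_{i=1}^3\frac{4s^2+a_ja_k}{(a_i-a_j)(a_i-a_k)}\,\chi(a_i),\qquad\{i,j,k\}=\{1,2,3\}.$$

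All three weights are nonnegative. In this event, the inequalities indexed by $H$ force $f=0$, and so $z^\circ=0$.

An algorithm tailored to $H$ queries the normals of these inequalities. It returns any answer if all the inequalities are confirmed valid, and otherwise runs FITTED_SBB. On $X$ it makes $|H|$ queries. By Markov's inequality, $|H|\le4\omega|\Pi|=O(s^2\log s)$ with probability at least $3/4$.

*The answers.* Given a query $\boldsymbol\theta$, scan $\Pi$ in increasing order of $\min\{\boldsymbol\theta^{\mathsf T}\mathbf x\mid\mathbf x\in P_\pi\}$. Stop at the first $\pi\notin H$ and return a minimizer over $P_\pi$. Resolve all ties by rules independent of $H$. This is a valid answer for $X$. Call the scanned points of $H$ *exposed*.

Given the past, the points not yet scanned belong to $H$ independently, each with probability at most $\omega$. Each query therefore exposes at most $\omega/(1-\omega)\le2\omega$ new points in expectation. Let $Q=\lfloor s^3/(40\ln s)\rfloor$. With probability at least $3/4$, the first $Q$ queries expose at most $8\omega Q\le4s^2/5$ points. For large $s$, we can fix $H$ for which all three events occur.

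*The lower bound.* Suppose that the algorithm stops within $Q$ queries. At least $s^3/5$ lines contain no exposed point; call them *free*. For distinct free lines $\ell,\ell'$, the midpoint of $\mathbf x_\ell$ and $\mathbf x_{\ell'}$ corresponds to the polynomial

$$\tfrac12\bigl[(b-\ell(a))^2+(b-\ell'(a))^2-1\bigr].$$

This is nonnegative on $\Pi$ except at a common point of the two lines. Hence the midpoint belongs to $P_\pi$ for some $\pi\in\Pi$ on $\ell$, and this $\pi$ is not exposed. An unexposed point never precedes the stopping point of a scan. The midpoint therefore satisfies every inequality defining $\widehat X$.

It follows that each query excludes at most one of the points $\mathbf x_\ell$ with $\ell$ free. Since $Q<s^3/5$, one of them remains in $\widehat X$. But $f(\mathbf x_\ell)\le-1/2<z^\circ-\epsilon$, contrary to Lemma 5.1. ■

Thus a polylogarithmic factor is attainable against all the branching trees of Theorem 4.4 for every fixed $r$. Against all oracle algorithms, it is attainable for $r\le3$ and unattainable for $r\ge5$. We do not settle the latter question for $r=4$, nor do we claim that the exponent of $L$ is the least possible.
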